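# Capacitated b-Edge Dominating Set with Demand Shortfall

Claude

*Autonomous unpublished manuscript*

**Abstract** The capacitated $b$-edge dominating set problem is approximable within $8/3$, and this is the integrality gap of its natural relaxation. We ask how much of this factor is paid for the last units of the demands. If each demand may be missed by one, we find in polynomial time a solution whose cost is at most $4/3$ times the optimum for the full demands. If each may be missed by two, the factor is 1. Both factors are best possible relative to the relaxation. Under the Unique Games Conjecture, improving $4/3$ is also NP-hard. For instances without capacities, the same rounding procedure meets all demands within a factor of 2 when no demand is zero, and within $1+2/\beta$ when all nonzero demands are at least $\beta$. The previous factors were $12/5$ and $2+\Theta(1/\beta)$. We also give a 2-approximation for unit costs with arbitrary demands and positive capacities.

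**Keywords** edge dominating set, approximation algorithm, additive violation, edge cover polytope

## 1 Introduction

We write $\mathbb{Z}_+$ and $\mathbb{Q}_+$ for the nonnegative integers and rationals. In a simple undirected graph $G=(V,E)$, an edge *dominates* itself and every edge with which it shares a vertex. Suppose that the edges have demands $b\in\mathbb{Z}_+^E$, capacities $c\in(\mathbb{Z}_+\cup\{+\infty\})^E$ and costs $w\in\mathbb{Q}_+^E$. A *$(b,c)$-edge dominating set*, or $(b,c)$-EDS, is a multiset of edges that contains each $e$ at most $c(e)$ times and dominates it at least $b(e)$ times. The $(b,c)$-EDS problem is to find one of minimum cost. The case $c=+\infty$ is the $b$-EDS problem, and the case $w=1$ is the cardinality case.

When every demand is 1, Carr et al. [5] obtained a factor of 2.1, which Fujito and Nagamochi [8] and Parekh [16] lowered to 2. Under the Unique Games Conjecture (UGC), 2 is optimal even in the cardinality case [6].

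For arbitrary demands, Berger, Fukunaga, Nagamochi and Parekh [3] gave an $8/3$-approximation and an example with matching integrality gap. For the $b$-EDS problem with smallest nonzero demand $\beta$, their factor is $2+2/(2\lfloor 3\beta/2\rfloor+1)$. If in addition no demand is zero, it is $2+2/(4\beta+1)\le 12/5$. They reach 2 for bipartite graphs and for uniform demands $\beta\ge2$. We know of no later improvement of these factors for general costs. In the cardinality case, a factor of 2 is known without capacities [4], and with unit capacities when all demands are at most 3 [7].

In this paper we ask what the factor becomes if the demands need only be nearly met. A multiset that respects the capacities has *shortfall* $k$ if it dominates every edge $e$ at least $b(e)-k$ times. An *$(\alpha,k)$-algorithm* finds such a multiset in polynomial time, at a cost of at most $\alpha$ times the minimum cost of meeting all demands in full. Our main result is a $(4/3,1)$-algorithm and a $(1,2)$-algorithm for the $(b,c)$-EDS problem, with matching lower bounds. Together with the case $k=0$ from [3], this shows that the best factor relative to the natural relaxation is exactly

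$$\max\Big\{1,\ \frac{8}{3(k+1)}\Big\}$$

for every integer $k\ge 0$. Under the UGC, there is no $(\alpha,1)$-algorithm with $\alpha<4/3$ unless P=NP. In particular, shortfall 2 is then the least that can be guaranteed at optimal cost.

We also improve the known factors in three cases where all demands are met in full.

- *Large demands.* The $b$-EDS problem is approximable within $1+2/\beta$, so the factor tends to 1 rather than to 2. Under the UGC, any factor below $1+5/(3\beta+9)$ is NP-hard for instances whose nonzero demands are at least $\beta\geq 2$.
- *Positive demands.* The $b$-EDS problem without zero demands is approximable within 2. This is optimal under the UGC.
- *Unit costs.* The cardinality case is approximable within 2 for all demands and all positive capacities. This too is optimal under the UGC.

All our algorithms except the last rest on one rounding theorem. Any fractional edge vector can be rounded, at no increase in cost, so that each degree drops by less than $4/3$ and each edge loses less than 3 units of domination. In bipartite graphs this follows from total unimodularity or dependent rounding [9]. For general graphs, Alon and Wei [1, Lemma 4.1] round with degree error at most 1, but without control of the cost. Guarantees of optimal cost with an additive loss in the requirements are known for edge connectivity [11,13]. The step from such a guarantee to a factor tending to 1, by scaling, also appears there.

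Section 2 fixes notation, and Section 3 proves the rounding theorem. Section 4 derives the approximation algorithms, and Section 5 gives the lower bounds. Section 6 treats the cardinality case and edge covers with degree constraints over subsets.

## 2 Preliminaries

For $U\subseteq V$, the sets $E[U]$ and $\delta(U)$ consist of the edges with two ends and with exactly one end in $U$, respectively. We put $\delta(v)=\delta(\{v\})$, and $\delta(e)=\delta(u)\cup\delta(v)$ for $e=uv$. For a vector $x$ and a set $F$ of its indices, $x(F)$ is the sum of the corresponding entries. We call $x(\delta(v))$ the degree of $v$ in $x$. Since $G$ is simple,

$$x(\delta(e))=x(\delta(u))+x(\delta(v))-x(e)\qquad\text{for } e=uv. \tag{1}$$

Multisets of edges are identified with vectors in $\mathbb{Z}_+^E$. All instances are assumed feasible, that is, $c(\delta(e))\ge b(e)$ for every $e$. The natural relaxation is

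$$\mathrm{EDS}(G,b,c)=\{x\in\mathbb{R}^E \mid 0\le x\le c,\ \ x(\delta(e))\ge b(e)\text{ for each }e\in E\}.$$

We write LP for the minimum of $w^Tx$ over this set, and OPT for the minimum over its integer points.

## 3 Rounding on a face of the edge cover polytope

Given $d\in\mathbb{Z}_+^V$ and $c\in\mathbb{Z}_+^E$, a *$(d,c)$-edge cover* is an integer vector $x$ with $0\le x\le c$ and $x(\delta(v))\ge d(v)$ for all $v$. We call $(U,F)$ an *odd pair* if $U\subseteq V$, $F\subseteq\delta(U)$ and $d(U)-c(F)$ is odd.

**Theorem 1** [17, Chapter 34] *The convex hull $\mathrm{EC}(G,d,c)$ of the $(d,c)$-edge covers is described by $0\le x\le c$, the degree constraints, and*

$$\sum_{v\in U}\big(x(\delta(v))-d(v)\big)+x(\delta(U)-F)+\sum_{e\in F}\big(c(e)-x(e)\big)\ge1\quad\text{for each odd pair }(U,F). \tag{2}$$

Inequality (2) is inequality (e) of [3], multiplied by two and rearranged. It is a blossom inequality for $c-x$, so a violated one can be found in polynomial time [15]. Hence an optimal vertex of a face, specified by a list of tight inequalities, can also be found in polynomial time [10].

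Let $z\in\mathbb{Q}_+^E$ be the vector to be rounded, and let $s(v)$ be the fractional part of $z(\delta(v))$. We would like every vertex $v$ to keep degree at least $\lfloor z(\delta(v))\rfloor$. A triangle with $z=1/2$ shows that this can force the cost up. We therefore give each vertex a free pendant edge, and use these edges as little as (2) permits. Each pendant edge that remains in use then appears in a tight inequality. Keeping these inequalities tight controls what happens around a vertex that loses an extra unit.

Let $G_0=(V,E_0)$ consist of the edges on which $z$ is not an integer, and write $\delta_0$ for $\delta$ in $G_0$. Give these edges capacity 1, and put $p=z-\lfloor z\rfloor$ and $d(v)=\lfloor p(\delta_0(v))\rfloor$. Join each $v\in V$ to a new vertex $v'$ with $d(v')=0$ by an edge of capacity 2. Let $P$ be the edge cover polytope of the resulting graph. We write its points as $(x,q)$, where $x\in\mathbb{R}^{E_0}$ and $q(v)$ is the value of $vv'$. For an odd pair $(U,F)$ of $G_0$, inequality (2) for $P$ reads

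$$\sum_{v\in U}\big(x(\delta_0(v))+q(v)-d(v)\big)+q(U)+x(\delta_0(U)-F)+\sum_{e\in F}\big(1-x(e)\big)\ge1. \tag{3}$$

At $x=p$, the left hand side equals $\varphi(U,F)+2q(U)$, where

$$\varphi(U,F)=s(U)+p(\delta_0(U)-F)+\sum_{e\in F}\big(1-p(e)\big).$$

For $0\le q\le1$, the point $(p,q)$ lies in $P$ exactly when it satisfies all inequalities (3). Indeed, the bounds and degree constraints hold. Consider any odd pair $(U^+,F)$ of the enlarged graph. If $F$ contains a pendant edge $vv'$, the term $2-q(v)$ alone is at least 1. Otherwise $(U^+\cap V,F)$ is an odd pair of $G_0$. Its inequality implies that of $(U^+,F)$, because for $v\in U^+\cap V$ the term $q(v)$ reappears either as a cut edge or as the slack at $v'$.

---

**Algorithm 1** ROUND

**Input:** A graph $G$, vectors $z,w\in\mathbb{Q}_+^E$, and a linear order on $V$.
**Output:** A vector $\bar z\in\mathbb{Z}_+^E$.

**Step 1:** Construct $p$ and $P$, and set $q(v):=1/2$ for all $v\in V$.

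**Step 2:** For each $u\in V$ in the given order, decrease $q(u)$ as far as possible subject to $(p,q)\in P$. If $q(u)$ stays positive, record an odd pair $(U_u,F_u)$ of $G_0$ with $u\in U_u$ for which (3) is tight.

**Step 3:** Consider the face of $P$ on which all recorded inequalities are tight and every pendant edge $vv'$ with $q(v)=0$ has value 0. Find a vertex $(\bar p,\bar q)$ of this face that minimizes $w^T\bar p$. Output $\bar z:=\lfloor z\rfloor+\bar p$, where $\bar p=0$ outside $E_0$.

---

The initial point lies in $P$, since an odd pair has $U\ne\emptyset$ and so $2q(U)\ge1$. If $N$ is a common denominator of the entries of $z$, then by induction every value computed in Step 2 is a multiple of $1/(2N)$. Thus $q(u)$ is found by binary search, and $(U_u,F_u)$ by separating at $q(u)-1/(2N)$. So ROUND runs in polynomial time.

**Lemma 1** *If $(U,F)$ is an odd pair of $G_0$ with $\varphi(U,F)<1$, then $G[U]$ contains an odd cycle.*

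*Proof* Suppose that $G[U]$ is bipartite. On the edges of $G_0$ that meet $U$, consider the system $0\le x\le 1$, $x(\delta_0(v))\ge d(v)$ for $v\in U$. Its matrix is the incidence matrix of a bipartite graph with some unit columns added, so it is totally unimodular. Hence the restriction of $p$ is a convex combination of integer solutions.

For each integer solution, the left hand side of (2) for $G_0$ is a nonnegative integer congruent to $d(U)-|F|$ modulo 2, and so it is at least 1. Averaging gives $\varphi(U,F)\ge1$, a contradiction. □

Put $t(e)=|\bar z(e)-z(e)|$, so that $t(e)<1$. We call a vertex $u$ *short* if $\bar z(\delta(u))<\lfloor z(\delta(u))\rfloor$.

**Lemma 2** *The face in Step 3 is nonempty, $\lfloor z\rfloor\le\bar z\le\lceil z\rceil$, and $w^T\bar z\le w^Tz$. For every short vertex $u$, a set $U=U_u$ is recorded, and:*

(i) *$u$ is the last vertex of $U$ in the order, and $G[U]$ contains an odd cycle;*

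(ii) *$\bar z(\delta(u))=\lfloor z(\delta(u))\rfloor-1$, and $\bar z(\delta(v))=\lfloor z(\delta(v))\rfloor$ for all $v\in U-u$;*

(iii) *$s(U)+t(\delta(U))<1$.*

*Proof* When $(U_u,F_u)$ is recorded, we have $\varphi(U_u,F_u)+2q(U_u)=1$ and $q(u)>0$. Every vertex after $u$ still has $q=1/2$, so none of them is in $U_u$. The inequality therefore stays tight until the end, and the final point $(p,q)$ lies in the face. Since $P$ is integral, the claims on $\bar z$ and its cost follow. Moreover $\varphi(U_u,F_u)<1$, so Lemma 1 gives (i) for every recorded set.

Let $u$ be short. Then $\bar p(\delta_0(u))<d(u)$, and so $\bar q(u)\ge1$. Hence $q(u)>0$, and a pair $(U,F)$ was recorded for $u$. The point $(\bar p,\bar q)$ satisfies (3) for this pair with equality, and every term in it is a nonnegative integer. The summand $\bar q(u)$ of $\bar q(U)$ must therefore equal 1, and all other terms must vanish. This gives (ii).

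It also shows that, on $\delta_0(U)$, the vector $\bar p$ is the incidence vector of $F$. Hence $s(U)+t(\delta(U))=\varphi(U,F)<1$. □

The *loss* of an edge $e$ is $z(\delta(e))-\bar z(\delta(e))$.

**Lemma 3** *Every edge has loss less than 4. If $e=uv$ has loss at least 3, then $u$ and $v$ are both short, $e\in\delta(U_u)\cap\delta(U_v)$, and $s(u)+s(v)+t(e)\ge1$.*

*Proof* Suppose that $j$ ends of $e$ are short. By (1) and Lemma 2(ii), the loss is at most $j+s(u)+s(v)+t(e)$. For $j=0$ this is less than 3.

Now let $u$ be short. By Lemma 2(iii), $s(u)+s(v)<1$ if $v\in U_u$, and $s(u)+t(e)<1$ otherwise. In both cases $s(u)+s(v)+t(e)<2$, so the loss is less than $j+2$.

A loss of at least 3 thus requires $j=2$ and $s(u)+s(v)+t(e)\ge1$. In that case Lemma 2(ii) gives $v\notin U_u$ and $u\notin U_v$. □

**Theorem 2** *Order the vertices by nonincreasing $s$. Then* ROUND *outputs an integer vector $\bar z$ with $\lfloor z\rfloor\le\bar z\le\lceil z\rceil$ and $w^T\bar z\le w^Tz$ such that*

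$$\bar z(\delta(v))>z(\delta(v))-\tfrac43\quad\text{for each } v\in V,\qquad \bar z(\delta(e))>z(\delta(e))-3\quad\text{for each } e\in E.$$

*Proof* Let $u$ be short. By Lemma 2(i), $|U_u|\ge3$ and $u$ minimizes $s$ on $U_u$. So Lemma 2(iii) gives

$$3s(u)+t(\delta(U_u))<1. \tag{4}$$

The degree of $u$ drops by $1+s(u)<4/3$. The degree of a vertex that is not short drops by less than 1.

Suppose that $e=uv$ has loss at least 3. By Lemma 3 and (4), both $2s(u)+t(e)$ and $2s(v)+t(e)$ are less than 1. Their average is $s(u)+s(v)+t(e)$, which is at least 1 by Lemma 3. This is a contradiction. □

## 4 Approximation algorithms for the (b, c)-EDS problem

Algorithm 2 treats the capacities as DOMINATE in [3] does, and then rounds the remaining edges by Theorem 2.

---

**Algorithm 2** SCALE($f$)

**Input:** An instance $(G,b,c,w)$ and a rational $f\ge1$.
**Output:** A vector $\bar x\in\mathbb{Z}_+^E$ with $\bar x\le c$.

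**Step 1:** Find $x^*$ minimizing $w^Tx$ over $\mathrm{EDS}(G,b,c)$, and let $E':=\{e\mid fx^*(e)>c(e)\}$.

**Step 2:** Let $z:=fx^*$ on $E-E'$ and $z:=0$ on $E'$. Compute $\bar z$ as in Theorem 2.

**Step 3:** Output $\bar x$, where $\bar x:=c$ on $E'$ and $\bar x:=\bar z$ on $E-E'$.

---

Let $r(e)=b(e)-c(\delta(e)\cap E')$ be the demand of $e$ that $E'$ leaves unmet. Since $\bar z=0$ on $E'$, the output has shortfall $k$ exactly when $\bar z(\delta(e))\ge r(e)-k$ for all $e$.

**Lemma 4** *We have $\bar x\le c$ and $w^T\bar x\le f\cdot\mathrm{LP}$. Every edge satisfies $\bar z(\delta(e))\ge\lfloor fr(e)\rfloor-2$. If $fr(e)\ge8/3$, then also $\bar z(\delta(e))\ge1$.*

*Proof* On $E-E'$ we have $\bar z\le\lceil z\rceil\le c$. The cost bound follows from $w^T\bar z\le w^Tz$ and from $c<fx^*$ on $E'$.

Since $x^*\le c$, we have $z(\delta(e))\ge fr(e)$. Thus $\bar z(\delta(e))$ is an integer greater than $fr(e)-3$. If $fr(e)\ge8/3$, some end of $e$ has degree at least $4/3$ in $z$, and hence positive degree in $\bar z$. □

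**Theorem 3** *For every instance of the $(b,c)$-EDS problem,* SCALE(1) *has shortfall 2 and cost at most* LP, *and* SCALE(4/3) *has shortfall 1 and cost at most $\frac43\mathrm{LP}$.*

*Proof* The case $f=1$ is immediate from Lemma 4. Let $f=4/3$ and $r=r(e)$. We need $\bar z(\delta(e))\ge r-1$, which is trivial for $r\le1$. For $r=2$ it holds because $fr=8/3$. For $r\ge3$ it holds because $\lfloor 4r/3\rfloor-2\ge r-1$. □

With $f=8/3$, Lemma 4 gives shortfall 0, which recovers the factor of [3]. Without capacities we have $r=b$, and a much smaller $f$ may suffice.

**Theorem 4** *If all nonzero demands are at least $\beta\geq 1$, then* SCALE($1+2/\beta$) *is a $(1+2/\beta)$-approximation algorithm for the $b$-EDS problem.*

*Proof* If $b(e)\ne0$, then $fb(e)\ge b(e)+2$. So Lemma 4 gives $\bar x(\delta(e))\ge b(e)$. □

For the next two lemmas, let $c=+\infty$ and $b\ge1$. The vertices of positive degree in a $b$-EDS then form a vertex cover of $G$. Hence every $b$-EDS satisfies the odd cycle inequalities of Fujito and Nagamochi [8]:

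$$\sum_{v\in V(C)}x(\delta(v))\ge\frac{|C|+1}{2}\qquad\text{for each odd cycle } C. \tag{5}$$

They can be separated in polynomial time [8]. Let $x^*$ minimize $w^Tx$ over $\mathrm{EDS}(G,b,+\infty)$ subject to (5), and put $z=2x^*$.

Call $v$ *high* if $z(\delta(v))\ge2$, and *low* otherwise. We run ROUND on $z$ with a different order: first the low vertices, and then the high vertices by nonincreasing $s$. Lemmas 2 and 3 apply, since they hold for every order.

**Lemma 5** *Every short vertex is high. Consequently, a vertex of degree at least 1 in $z$ has degree at least 1 in $\bar z$.*

*Proof* Suppose that a short vertex $u$ is low. By Lemma 2(i), all vertices of $U_u$ are low, and $G[U_u]$ contains an odd cycle $C$. Then (5) gives

$$s(V(C))\ge\sum_{v\in V(C)}z(\delta(v))-|C|\ge1,$$

contrary to Lemma 2(iii). The second claim follows from Lemma 2(ii). □

**Lemma 6** *Let $u$ be short with $\bar z(\delta(u))=1$, and suppose that the edge $e\in\delta(u)$ with $\bar z(e)=1$ lies in $\delta(U_u)$. Then $2s(u)+t(e)<1$.*

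*Proof* Put $U=U_u$ and $R=s(U-u)+t(\delta(U)-e)$. Lemma 2(iii) states that

$$s(u)+t(e)+R<1. \tag{6}$$

Suppose that the lemma fails. Then $R<s(u)$, and hence $R<1/2$. A high vertex $v\in U-u$ would precede $u$ and so satisfy $s(u)\le s(v)\le R$. Thus every vertex of $U-u$ is low. By Lemma 2(ii), each of them has degree at most 1 in $\bar z$.

Let $A$ be the set of ends of the edges of $E[U]$ that $\bar z$ uses. Then $u\notin A$, the number $n=|A|$ is even, and $z(\delta(a))=1+s(a)$ for each $a\in A$.

Let $B=U-A-u$. At a vertex $v\in B$, the vector $\bar z$ uses only edges of $\delta(U)$. So Lemma 2(ii) gives

$$z(\delta(v)\cap E[U])\le s(v)+t(\delta(v)\cap\delta(U)).$$

An edge $g\in\delta(U)-e$ with an end in $A\cup\{u\}$ has $\bar z(g)=0$, so $z(g)=t(g)$. Adding these relations, we obtain

$$z\big(\delta(A\cup\{u\})-e\big)\le s(B)+t(\delta(U)-e)=R-s(A). \tag{7}$$

Furthermore, $z(\delta(u))=2+s(u)$ and $|z(e)-1|=t(e)<1$. Therefore

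$$s(u)<z(\delta(u)-e)\le1+s(u)+t(e). \tag{8}$$

If $n=0$, then (7) and (8) give $s(u)<R$, a contradiction.

Let $n\ge2$. Each edge of $\delta(A)$ is counted in (7) or in (8), so (6) gives $z(\delta(A))<2-s(A)$. Every edge $g=aa'$ of $E[A]$ has positive demand, and so $z(\delta(g))\ge2$. By (1), this means $z(g)\le s(a)+s(a')$. Summing over $E[A]$ gives $z(E[A])\le(n-1)s(A)$. Hence

$$n+s(A)=2z(E[A])+z(\delta(A))<2(n-1)s(A)+2-s(A),$$

that is, $n-2<2(n-2)s(A)$. This is impossible, because $n\ge 2$ and $s(A)\le R<1/2$. □

**Theorem 5** *The $b$-EDS problem with $b(e)\ge1$ for all $e\in E$ has a 2-approximation algorithm.*

*Proof* We output $\bar z$, whose cost is at most $2w^Tx^*\le2\,\mathrm{OPT}$. To check feasibility, let $e=uv$, and note that $z(\delta(e))\ge2b(e)$.

If $b(e)=1$, some end of $e$ has degree at least 1 in $z$, and Lemma 5 applies. If $b(e)\ge3$, Lemma 3 gives $\bar z(\delta(e))>2b(e)-4\ge b(e)-1$.

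Finally, suppose that $b(e)=2$ and $\bar z(\delta(e))\le1$. Then $e$ has loss at least 3. By Lemma 3, $u$ and $v$ are short, $e\in\delta(U_u)\cap\delta(U_v)$, and $s(u)+s(v)+t(e)\ge1$. By Lemma 5, both ends have positive degree in $\bar z$. So $\bar z(e)=1$ and both degrees equal 1. Applying Lemma 6 to $u$ and to $v$ and averaging gives $s(u)+s(v)+t(e)<1$, a contradiction. □

With capacities, large or positive demands are no easier than arbitrary ones. To see this, attach to each vertex a pendant edge with cost 0, capacity $\beta$ and demand $\beta$, and add $2\beta$ to every old demand. The new instance is equivalent to the old one, and all its demands are at least $\beta$.

## 5 Hardness

We use two known consequences of the UGC. A proof of the conjecture is given in the recent preprint [14], and with it the assumption can be dropped throughout.

**Theorem 6** *Assume the UGC, and fix $\varepsilon>0$ and an integer $h\ge2$.*

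(a) [12] *It is NP-hard to approximate vertex cover in $h$-uniform hypergraphs within $h-\varepsilon$.*

(b) [2] *For small $\varepsilon$, it is NP-hard to distinguish $n$-vertex graphs with two disjoint independent sets, each of size at least $(1/2-\varepsilon)n$, from those with no independent set of size $\varepsilon n$.*

The first reduction is the triangle construction of [3, Section 5], with demand 2 in place of demand 1.

**Theorem 7** *Let $\alpha<4/3$, and consider $b$-EDS instances with demands in $\{0,2\}$. In some of them, no vector of shortfall 1 has cost at most $\alpha\cdot\mathrm{LP}$. Under the UGC, this class has no $(\alpha,1)$-algorithm unless P=NP.*

*Proof* Let $H$ be a graph with $n$ vertices and vertex cover number $\tau$. Replace each vertex by a triangle whose edges have cost 1 and demand 0. For each edge of $H$, join the two triangles by nine *links* of demand 2 and cost $4n+1$. Taking all three edges of each triangle of a vertex cover shows that $\mathrm{OPT}\le3\tau$.

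Let $x$ have shortfall 1 and cost at most $4n$, so that it uses no link. The triangles whose three corners all have positive degree form a vertex cover of $H$, since otherwise some link would not be dominated at all. Each of these triangles costs at least 2. Thus $x$ yields a vertex cover of size at most $w^Tx/2$. An $(\alpha,1)$-algorithm would therefore approximate vertex cover within $3\alpha/2<2$, which is NP-hard by Theorem 6(a).

For the first claim, take $H=K_n$ with $n$ large. Value $1/2$ on all triangle edges shows that $\mathrm{LP}\le3n/2$, whereas shortfall 1 costs at least $2(n-1)$. □

A single edge with a large demand shows that no fixed shortfall permits a factor below 1. This completes the formula stated in the introduction.

We next show that the term $2/\beta$ in Theorem 4 is nearly optimal.

**Theorem 8** *Let $\gamma\ge5$ with $\gamma\equiv1\pmod 4$. Under the UGC, it is NP-hard to approximate the $b$-EDS problem with demands in $\{0,\gamma\}$ within any constant factor below $1+5/(3\gamma)$.*

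*Proof* Let $H$ be a graph as in Theorem 6(b). For each triple $a=(a_1,a_2,a_3)\in V(H)^3$, create a triangle with corners $(a,1),(a,2),(a,3)$, whose edges have cost 1 and demand 0. Join $(a,i)$ to $(a',i)$ by a link whenever $a$ and $a'$ differ only in coordinate $i$ and $a_ia_i'\in E(H)$. Links have demand $\gamma$ and cost $2\gamma n^3$. They form $3n^2$ disjoint copies of $H$.

Suppose that $H$ has the two large independent sets. They give a proper 2-coloring $\chi$ of a set $W$ of at least $(1-2\varepsilon)n$ vertices. For $a\in W^3$, mark the corner $(a,i)$ if $\chi(a_i)\ne\chi(a_{i+1})$, with indices modulo 3. Each such triangle has zero or two marked corners. In the latter case, which occurs for at most $3n^3/4$ triples, take $\gamma$ copies of the edge between them. For each of the at most $6\varepsilon n^3$ triples outside $W^3$, take $\gamma$ copies of two edges of its triangle.

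A link between $(a,i)$ and $(a',i)$ with $a,a'\in W^3$ has a marked end, because $\chi(a_i)\ne\chi(a_i')$ and $a_{i+1}=a'_{i+1}$. So every link has an end of degree at least $\gamma$, and

$$\mathrm{OPT}\le\big(\tfrac34+12\varepsilon\big)\gamma n^3.$$

Now suppose that $H$ has no independent set of size $\varepsilon n$, and consider a $b$-EDS that uses no link. The integer $j=(\gamma+1)/2$ is odd. Two corners of degree less than $j$ cannot be linked, since $2(j-1)<\gamma$. So each copy of $H$ has fewer than $\varepsilon n$ such corners.

Hence, in at least $(1-3\varepsilon)n^3$ triangles, all degrees are at least $j$. Each of these triangles costs at least $\lceil3j/2\rceil=(3\gamma+5)/4$. As a single link costs more than $(3\gamma+5)n^3/4$, we have

$$\mathrm{OPT}\ge(1-3\varepsilon)\,\frac{3\gamma+5}{4}\,n^3.$$

The ratio of the two bounds tends to $1+5/(3\gamma)$ as $\varepsilon\to0$. □

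For any integer $\beta\ge2$ there is such a $\gamma$ between $\beta$ and $\beta+3$. This gives the lower bound $1+5/(3\beta+9)$.

## 6 Some related problems

### 6.1 The cardinality case

Let $w=1$ and $c\ge1$. We may assume that $c$ is finite, by replacing each infinite capacity with $\max\{1,\max_e b(e)\}$. The following lemma extends the classical maximal matching argument for unit demands.

**Lemma 7** *Let $y\in\mathbb{Q}_+^V$ satisfy $y(u)+y(v)\ge b(uv)$ for each $uv\in E$, and $y(v)\le c(\delta(v))$ for each $v\in V$. Then a $(b,c)$-EDS of size at most $y(V)$ can be found in polynomial time.*

*Proof* Write $I(S)=E[S]\cup\delta(S)$. By a minimum cut computation, find $K\subseteq V$ that maximizes $y(K)-c(I(K))$. Then $c(I(K))\le y(K)$, and

$$y(S)\le c(I(S)-I(K))\qquad\text{for each } S\subseteq V-K. \tag{9}$$

Take every edge of $I(K)$ at full capacity, and let $H=G-K$.

Call an edge $uv$ of $H$ *critical* if $\lfloor y(u)\rfloor+\lfloor y(v)\rfloor<b(uv)$. For such an edge the difference is exactly 1. The fractional parts of $y(u)$ and $y(v)$ sum to at least 1, so both are positive. Let $M$ be a maximal matching of critical edges.

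Give each vertex $v$ of $H$ a supply of $\lfloor y(v)\rfloor$ tokens, to be placed on edges of $H$ in $\delta(v)$. Give each $e\in M$ one token, to be placed on an edge of $H$ in $\delta(e)$. An edge $g$ may hold at most $c(g)$ tokens.

If a family of token owners involves exactly the vertices in $S$, it has at most $y(S)$ tokens. So a placement exists, by (9) and Hall's theorem. By a minimum cost flow computation, choose a placement in which as many tokens of $M$ as possible are *at home*, that is, on their own edges. Take one copy of an edge for each token on it. The total size is at most $y(K)+y(V-K)$.

An edge with both ends in $K$ is satisfied, because the instance is feasible. An edge $uv$ with $u\in K$ and $v\notin K$ is dominated at least $c(\delta(u))+\lfloor y(v)\rfloor$ times. This suffices, since $b(uv)-c(\delta(u))$ is an integer that is at most $y(v)$.

Suppose that an edge $g=vv'$ of $H$ is not satisfied. All tokens of $v$ and $v'$ lie in $\delta(g)$. Hence $g$ is critical and $\delta(g)$ holds no other token. As $M$ is maximal, we may assume that some $e\in M$ contains $v$. The token of $e$ is not in $\delta(g)$, so $e\ne g$ and this token is not at home. Therefore $e$ is at full capacity, as otherwise we could move the token home. Since $c(e)\ge1$ and $v'$ is not an end of $e$, a token of $v$ lies on $e$.

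By feasibility, some edge $g'\in\delta(g)$ is below its capacity, and it belongs to $H$. If $g'$ can be chosen in $\delta(v)$, move the token of $v$ from $e$ to $g'$.

Otherwise all edges at $v$ are full. By (9) they hold at least $y(v)>\lfloor y(v)\rfloor$ tokens. One of these must belong to $v'$, and it lies on $g$. Move it to $g'$, and move the token of $v$ from $e$ to $g$.

In both cases the token of $e$ can now go home, contrary to the choice of the placement. □

**Theorem 9** *The cardinality case of the $(b,c)$-EDS problem with $c\ge1$ has a 2-approximation algorithm.*

*Proof* Minimize $y(V)$ subject to the conditions of Lemma 7, and apply the lemma. The degree vector of an optimal solution satisfies these conditions, so $y(V)\le2\,\mathrm{OPT}$. □

Theorems 5 and 9 both include the unweighted problem with unit demands. By [6], their factors are optimal under the UGC unless P=NP.

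### 6.2 Edge cover with degree constraints over subsets

In this problem from [3], we are given a family $\mathcal S$ of vertex sets of size at most $h$, where $h\ge2$, with demands $d\in\mathbb{Z}_+^{\mathcal S}$. We seek a cheapest integer vector $0\le x\le c$ with

$$\sum_{v\in S}x(\delta(v))\ge d(S)\qquad\text{for each }S\in\mathcal S.$$

The factor in [3] is $4h/3$. Without capacities it is $h+h/(2\lfloor3\beta/2\rfloor+1)$, where $\beta$ is the smallest nonzero demand. Shortfall is defined as before.

**Theorem 10** *For each integer $k\ge0$, this problem has an $(\alpha,k)$-algorithm with $\alpha=\max\{1,\,4h/(3k+3)\}$. For fixed $h$ and odd $k$, this factor is optimal under the UGC unless P=NP. If $c=+\infty$, all demands can be met within a factor of $1+(4h-3)/(3\beta)$.*

*Proof* Run SCALE($f$) with the relaxation of this problem in Step 1. As in Lemma 4, the cost is at most $f$ times the optimum. Let $r=d(S)-\sum_{v\in S}c(\delta(v)\cap E')$. By Theorem 2, the contribution of $\bar z$ to $S$ is an integer greater than $fr-4h/3$.

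For $f=\alpha$, only $r\ge k+1$ needs attention, and then $fr-4h/3\ge f(r-k-1)\ge r-k-1$. This gives shortfall $k$. For $c=+\infty$ and $f=1+(4h-3)/(3\beta)$, a nonzero $r$ is at least $\beta$, so $fr-4h/3\ge r-1$. This gives shortfall 0.

For the lower bound, a factor below 1 is again excluded by a single large demand. Take an $h$-uniform hypergraph with vertex cover number $\tau$, and replace each vertex by a triangle with unit costs. For each hyperedge, put into $\mathcal S$ every set that consists of one corner from each of its $h$ triangles, with demand $k+1$.

Taking $(k+1)/2$ copies of each edge in the triangles of a vertex cover shows that the optimum is at most $3(k+1)\tau/2$. As in Theorem 7, a vector $x$ of shortfall $k$ yields a vertex cover of size at most $w^Tx/2$. So an $(\alpha',k)$-algorithm approximates $\tau$ within $3\alpha'(k+1)/4$, and Theorem 6(a) gives $\alpha'\ge4h/(3k+3)$. □

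## 7 Conclusion

Relative to the natural relaxation of the $(b,c)$-EDS problem, the best factors for shortfall 0, 1 and 2 are $8/3$, $4/3$ and 1. The rounding procedure behind the last two also improves the known factors for the $b$-EDS problem with positive or large demands.

Two questions remain open. For large demands, our bounds place the coefficient of $1/\beta$ asymptotically between $5/3$ and 2, under the UGC, but do not determine it. For bipartite graphs, where the triangles of Section 5 are not available, we do not know whether a $(1,1)$-algorithm exists.
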